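# ON THE GLOBAL DYNAMICS OF PROJECTED GRADIENT DESCENT FOR A QUADRATIC OVER THE UNIT SPHERE, BELOW AND BEYOND THE STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected gradient descent for minimizing $\frac12x^TAx-b^Tx$ on the unit sphere is known to converge near a nondegenerate local minimizer when the step size $\alpha$ is below a stability threshold. We classify its limits from almost every starting point, with no bound on $\alpha$. The only assumption is $\operatorname{rank}[I-\alpha A,\ b]\ge2$, which excludes iterations confined to a line. Below the threshold of the global minimizers, the limit is a global minimizer or one exceptional stationary point. Above it, the global minimizers are replaced by two-cycles, given explicitly by the top eigenspace of $(I-\alpha A)^2-\alpha^2bb^T$. We determine exactly when the exceptional point attracts a set of positive measure, and we find rates of convergence to the minimizers and the cycles. It follows that the conjecture of Vu, Raich and Fu on escaping local minima with large steps holds for almost every start, provided the problem has no degenerate saddle of a specific kind. With such a saddle, the conjecture can fail.

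**Index Terms**— projected gradient descent, trust-region subproblem, large step sizes, periodic orbits, global convergence

## 1. INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric, $b\in\mathbb R^n$ and $n\ge2$. We consider the problem

$$\min_{x\in S}\ q(x)=\tfrac12x^TAx-b^Tx,\qquad S=\{x\in\mathbb R^n:\|x\|=1\},\tag{1}$$

which is the boundary case of the trust-region subproblem. Projected gradient descent (PGD) takes a gradient step of fixed size $\alpha>0$ and normalizes the result.

Vu, Raich and Fu [1] analyzed PGD near a stationary point with multiplier $\gamma$, at which $A$ has tangential eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$. Their main theorem gives linear convergence with asymptotic rate $\rho_\alpha=\max_i|1-\alpha\lambda_i|/(1-\alpha\gamma)$ under three conditions: the start is close to the point, $\gamma<\lambda_{n-1}$, and $\alpha(\lambda_1+\gamma)<2$. They conjectured [1, Remark 1] that PGD finds a global minimizer whenever the last inequality holds at the global minimizers and fails at all other strict local minimizers. They left the case $\gamma=\lambda_{n-1}$ open. An explicit neighborhood of convergence was later given in [3].

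Published global results use short steps. For the problem on the ball with $\alpha<2/\|A\|$, Beck and Vaisbourd [4] showed that one of two suitably initialized runs is globally optimal with probability one. Carmon and Duchi [5] gave non-asymptotic bounds for small steps. Jiang and Li [6] derived local rates from Łojasiewicz exponents, which Wu and Xia [7] classified for general quadrics. Song, Xia and Zheng [8] obtained almost sure global convergence by doubling the dimension. General saddle-avoidance theorems [9, 10] do not exclude degenerate saddles or cycles. Beyond the stability threshold, two-cycles of unconstrained gradient descent have been analyzed for special models or near the threshold [11, 12, 13]. Large Riemannian steps for the case $b=0$ are studied in [14].

In this paper we remove all three conditions of [1]. Under the rank assumption (3) below, we find every limit that PGD can reach from outside a null set of starts. This gives closed forms for the limit and the rate above the threshold. It also gives a necessary and sufficient condition for almost sure global convergence, which settles the conjecture.

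Our Lyapunov function is of the type used by Goles and Olivos [15] and by Marcus and Westervelt [16] for symmetric neural networks. The main new ingredient is a quadratic identity for this function. It shows that every stable two-cycle is a global maximizer of the function, so that such cycles can be computed.

## 2. SOLUTION PROPERTIES

A point $x\in S$ is *stationary* if $Ax-b=\gamma x$ for some $\gamma\in\mathbb R$. Write $P=P_x=I-xx^T$, let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $PAP$ on $x^\perp$, and put

$$g(x)=\alpha(\lambda_1+\gamma).$$

It is classical that a stationary point is a global minimizer if and only if $\gamma\le\lambda_{\min}(A)$; see [2].

For a subspace $E$, the set $S\cap(x+E)$ equals $\{x\}$ if $E\perp x$. Otherwise it is a sphere of dimension $\dim E-1$, with tangent space $E\cap x^\perp$ at $x$. The orthogonal maps fixing $E^\perp$ pointwise act transitively on it.

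At a stationary point, $q(z)-q(x)=\frac12(z-x)^T(A-\gamma I)(z-x)$ for all $z\in S$. So if $x_\star$ is a global minimizer, the set of all of them is

$$X_\star=S\cap\big(x_\star+\ker(A-\gamma I)\big).$$

By transitivity, $g$ takes a single value $g_\star$ on $X_\star$.

**Lemma 1.** *Let a symmetric matrix $Q$ be positive semidefinite on $x^\perp$. If some $w\notin x^\perp$ satisfies $Qw\in\operatorname{span}(x)$ and $w^TQw\ge0$, then $Q\succeq0$.*

*Proof.* Every vector has the form $u+\tau w$ with $u\perp x$, and $(u+\tau w)^TQ(u+\tau w)=u^TQu+\tau^2w^TQw$. □

**Definition 1.** *A **trap** is a stationary point such that $\lambda_{\min}(A)<\gamma\le\lambda_{n-1}$ and $A-\gamma I$ is nonsingular. It is a **fold** if $\gamma=\lambda_{n-1}$.*

A trap that is not a fold is a strict local minimizer that is not global. The next lemma follows the argument of Martínez [18].

**Lemma 2.** *Problem (1) has at most one trap.*

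*Proof.* By interlacing and nonsingularity, $\gamma$ lies strictly between the two smallest eigenvalues of $A$. On that interval $\phi(\nu)=\|(A-\nu I)^{-1}b\|^2$ is strictly convex, and $\phi(\gamma)=1$. Put $w=(A-\gamma I)^{-1}x$. Since $A-\gamma I\not\succeq0$, Lemma 1 gives $\phi'(\gamma)=2w^Tx\le0$. These conditions determine $\gamma$, and hence $x$. □

**Example 1.** Take $A=\operatorname{diag}(4,1)$ and $b=(2,0)$, as in [1]. The global minimizers are $(2/3,\pm\sqrt5/3)$, with $\gamma=1$ and $\lambda_1=8/3$, so $g_\star=11\alpha/3$. The other stationary points are the local maximizers $(\pm1,0)$. There is no trap.

## 3. THE PROJECTED GRADIENT ALGORITHM

Set $B=I-\alpha A$, $c=\alpha b$ and $N=B^2-cc^T$. PGD is the iteration

$$x_{t+1}=f(x_t),\qquad f(x)=\frac{Bx+c}{s(x)},\qquad s(x)=\|Bx+c\|.\tag{2}$$

Throughout the paper we assume

$$\operatorname{rank}[B,\ c]\ge2.\tag{3}$$

This can fail only if $1/\alpha$ is an eigenvalue of $A$ of multiplicity at least $n-1$. When it fails, $f$ takes at most two values.

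A *run* is a sequence (2) with $x_0\in S$ and $s_t:=s(x_t)>0$ for all $t$. Almost every start generates a run (Lemma 6), so the convention for projecting the origin plays no role. "Almost every run" refers to surface measure for $x_0$.

Define

$$\Phi(x,y)=x^TBy+c^T(x+y),\qquad V(x)=\max_{y\in S}\Phi(x,y)=s(x)+c^Tx.$$

For $x,y\in S$ with $s(x)>0$,

$$V(x)-\Phi(x,y)=\tfrac12s(x)\|f(x)-y\|^2.\tag{4}$$

Write $V_t=V(x_t)$. Since $\Phi$ is symmetric, every run satisfies

$$V_{t+1}-V_t=\tfrac12s_{t+1}\|x_{t+2}-x_t\|^2.\tag{5}$$

Applying (2) twice and substituting $s_t=V_t-c^Tx_t$ gives

$$s_ts_{t+1}x_{t+2}=Nx_t+(B+V_tI)c.\tag{6}$$

We call $x$ *periodic* if $f(f(x))$ is defined and equals $x$. Such a point is fixed or lies on a two-cycle.

**Lemma 3.** *A zero of $s$ on $S$ minimizes $V$ over $S$ and does not maximize it. For every run there is a periodic point $x$ such that $x_{2j}\to x$ and $x_{2j+1}\to f(x)$.*

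*Proof.* If $s(z)=0$, then $V(x)\ge\Phi(x,z)=c^Tz=V(z)$ for all $x\in S$. If $z$ were also a maximizer, then $\|B(x-z)\|=c^T(z-x)$ on $S$. Letting $x\to z$ along tangent directions $\pm u$ gives $Bu=0$ for all $u\perp z$. Since $c=-Bz$, this contradicts (3).

Along a run, $V_t$ increases to a limit $v$. If $V_t=v$ for some $t$, the run is periodic from then on by (5). Otherwise $v>\min V$, so $s>0$ and $V$ is analytic near the compact set $\{V=v\}$, which the run approaches.

We now argue as in [17]. The Łojasiewicz inequality and compactness give $\theta\in(0,1)$ and $C$ such that $|v-V|^\theta\le C\|\operatorname{grad}V\|$ near this set, where $\operatorname{grad}$ is the gradient on $S$. Since $\nabla V(x_t)=s_{t+1}x_{t+2}$, we have $\|\operatorname{grad}V(x_t)\|\le s_{t+1}\|x_{t+2}-x_t\|$. With $D_t=v-V_t$, concavity and (5) yield, for large $t$,

$$D_t^{1-\theta}-D_{t+1}^{1-\theta}\ge(1-\theta)D_t^{-\theta}(D_t-D_{t+1})\ge\frac{1-\theta}{2C}\|x_{t+2}-x_t\|.$$

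Thus $\sum_t\|x_{t+2}-x_t\|<\infty$, and the claim follows by continuity. □

For a periodic point $x$ we use the notation

$$y=f(x),\qquad v=V(x)=V(y),\qquad\omega=s(x)s(y),\qquad M=\omega I-N.$$

**Lemma 4.** *At a periodic point, $Mx=My=(B+vI)c$, and*

$$(v-c^Tz)^2-s(z)^2=(z-x)^TM(z-x)\qquad\text{for all }z\in S.\tag{7}$$

*The derivative of $f^2=f\circ f$ at $x$ is the positive semidefinite map $P_xNP_x/\omega$ on $x^\perp$.*

*Proof.* The first claim is (6). On $S$, the left side of (7) equals $z^TMz-2z^T(B+vI)c$ plus a constant. It vanishes at $z=x$, which proves (7). The derivative is $P_xBP_yBP_x/\omega$, and this equals $P_xNP_x/\omega$ because $P_xBy=-P_xc$. □

**Definition 2.** *A periodic point is **semistable** if this derivative has no eigenvalue above $1$, that is, if $M\succeq0$ on $x^\perp$. We write $\Omega$ for the set of maximizers of $V$ on $S$.*

**Lemma 5.** *The set $\Omega$ consists exactly of the periodic points with $M\succeq0$. It contains every semistable two-cycle. The number $\omega$ is constant on $\Omega$, and $\Omega=S\cap(x+\ker M)$ for each $x\in\Omega$.*

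*Proof.* Let $x\in\Omega$. Lemma 3 gives $s(x)>0$, and $V(f(x))\ge\Phi(f(x),x)=V(x)$. Hence $f(x)\in\Omega$, and $x$ is periodic by (5). Since $v-c^Tz\ge s(z)$ on $S$, both sides of (7) are nonnegative. Every vector outside $x^\perp$ is a multiple of some $z-x$, so $M\succeq0$. Now (7) gives $\Omega=S\cap(x+\ker M)$. If $x'\in\Omega$ has matrix $M'$, then $M'x'=(B+vI)c=Mx=Mx'$, so $\omega'=\omega$.

Conversely, let $x$ be periodic with $M\succeq0$. Then $|v-c^Tz|\ge s(z)$ on $S$, and $v-c^Tx>0$. Suppose that $v-c^Tz<0$ somewhere on $S$. The hyperplane $\{c^Tz=v\}$ then meets the open unit ball, so it is the affine hull of its intersection with $S$. The affine map $z\mapsto Bz+c$ vanishes on that intersection, hence on the hyperplane, contradicting (3). Therefore $V\le v$ on $S$.

Finally, on a two-cycle we have $M(x-y)=0$ and $x^T(x-y)>0$. If the cycle is semistable, Lemma 1 gives $M\succeq0$. □

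As noted in [1], the fixed points are the stationary points with $\mu:=1-\alpha\gamma>0$. At such a point $s(x)=\mu$, and the derivative of $f$ on $x^\perp$ is $J=PBP/\mu$, with eigenvalues $(1-\alpha\lambda_i)/\mu$. So a fixed point is semistable if and only if $\gamma\le\lambda_{n-1}$ and $g(x)\le2$. Writing $H=\mu I-B=\alpha(A-\gamma I)$, we have

$$c=Hx,\qquad M=2\mu H-HPH.\tag{8}$$

## 4. CONVERGENCE ANALYSIS

Our main result describes the limit of almost every run.

**Theorem 1.** *Let $\alpha>0$ be any step size satisfying (3).*

*(i) Almost every start generates a run that converges to a fixed point in $\Omega$, to a two-cycle in $\Omega$, or to the trap.*

*(ii) The trap $x_\circ$, if it exists, attracts a set of positive measure if and only if $g(x_\circ)<2$. The set it attracts lies in an open hemisphere.*

*(iii) If $g_\star<2$, or if $g_\star=2$ and the global minimizer is unique, then $\Omega=X_\star$. If $g_\star=2$ and it is not unique, then $\Omega$ is a sphere properly containing $X_\star$, and its other points lie on two-cycles.*

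*(iv) If $g_\star>2$, then $\Omega$ is a union of two-cycles and $\omega=\lambda_{\max}(N)$. With $E$ the corresponding eigenspace of $N$, and $+$ denoting the pseudoinverse,*

$$\Omega=S\cap(p+E),\qquad p=(\omega I-N)^+(B+vI)c,\tag{9}$$

*where*

$$v=\begin{cases}-\,u^TBc/u^Tc&\text{for any }u\in E\text{ with }u^Tc\ne0,\\ \sqrt\omega+c^T(\sqrt\omega\,I-B)^+c&\text{if }c\perp E.\end{cases}\tag{10}$$

*In particular, if $E$ is spanned by a unit vector $u$, then $\Omega$ is the single cycle $p\pm\sqrt{1-\|p\|^2}\,u$.*

To state the rates, call $(A,b,\alpha)$ *critical* if the global minimizer is unique, $g_\star\le2$, and either $g_\star=2$ or $\gamma=\lambda_{n-1}$ at the minimizer. By Theorem 1, this says that $\Omega$ is a single point and $\ker M\ne0$.

For $x\in\Omega$, define $\rho\in[0,1)$ by letting $\rho^2$ be the largest eigenvalue below $1$ of the $n\times n$ matrix $P_xNP_x/\omega$. By transitivity, $\rho$ does not depend on $x$. For a run, let $\bar x_t=\lim_jx_{t+2j}$.

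**Theorem 2.** *Assume (3), and consider the runs that tend to $\Omega$.*

*(i) In the noncritical case, each such run satisfies $\|x_t-\bar x_t\|=O(\rho^t)$ if $\rho>0$, and converges faster than any geometric sequence if $\rho=0$. If $\Omega$ is also finite, almost every such run satisfies $\limsup_t\|x_t-\bar x_t\|^{1/t}=\rho$.*

*(ii) In the critical case, almost every such run satisfies*

$$\lim_{t\to\infty}t\,\|x_t-x_\star\|^2=2\mu^2\,x_\star^TM^+x_\star>0.\tag{11}$$

When $g_\star<2$ and $\gamma<\lambda_{n-1}$, the number $\rho$ is the rate $\rho_\alpha$ of [1]. The same formula now also covers two-cycles and continua of minimizers.

**Global convergence to a minimizer.** The two theorems give an exact criterion.

**Corollary 1.** *Under (3), PGD converges to a global minimizer from almost every start if and only if both of the following hold:*

*(a) $g_\star<2$, or $g_\star=2$ and the global minimizer is unique;*

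*(b) there is no trap with $g(x_\circ)<2$.*

The proofs of Theorems 1 and 2 and Corollary 1 are in the appendix.

**Corollary 2** (The conjecture of [1])**.** *Assume (3) and that (1) has no fold. Suppose that $g_\star<2$, and that $g\ge2$ at every strict local minimizer that is not global. Then almost every run converges to a global minimizer. If $\gamma<\lambda_{n-1}$ there, the asymptotic rate is $\rho_\alpha$. For each $A$, the vectors $b$ that produce a fold form a null set.*

*Proof.* Without folds, any trap is a strict local minimizer, so Corollary 1 and Theorem 2(i) apply. A fold is a critical point of the map $(x,\gamma)\mapsto(A-\gamma I)x$ from $S\times\mathbb R$ to $\mathbb R^n$, with critical value $b$. Sard's theorem gives the last claim. □

A null set of starts must be excluded, because a run that starts at an unstable fixed point stays there. Example 4 shows that the hypothesis on folds cannot be dropped.

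## 5. WORKED EXAMPLES

The following are exact calculations.

**Example 2.** In Example 1, $N=\operatorname{diag}\big((2\alpha-1)(6\alpha-1),(1-\alpha)^2\big)$, and (3) holds for $\alpha\neq1$.

- For $\alpha<6/11$, almost every run converges to a global minimizer.
- For $\alpha=6/11$, we have $M=0$, so every point of the circle is periodic.
- For $\alpha>6/11$ with $\alpha\ne1$, formula (9) gives $\Omega=\{(\pm1,0)\}$. Almost every run approaches the cycle formed by the two local *maximizers* of $q$, at rate $|1-\alpha|/\sqrt{(2\alpha-1)(6\alpha-1)}$.

**Example 3.** Let $A=\operatorname{diag}(0,3)$, $b=(1,0)$ and $\alpha\ne1/3$. The global minimizer $(1,0)$ has $g_\star=2\alpha$, and the trap $(-1,0)$ has $g=4\alpha$. PGD is therefore almost surely globally convergent exactly when $1/2\le\alpha\le1$. At $\alpha=1$, the limit in (11) equals $2$. For $\alpha>1$, almost every run approaches the cycle whose two points have first coordinate $\alpha/(3\alpha-2)$.

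**Example 4.** Let $A=\operatorname{diag}(-1,1)$ and $b=(-1,1)/\sqrt2$. In terms of the angle $\varphi$ from $x_\circ=(1,1)/\sqrt2$, the objective is $\frac12\sin2\varphi-\sin\varphi$. Its only local minimizer is global, and $g_\star\le0$. So the hypothesis of the conjecture holds for every $\alpha$. However, $x_\circ$ is a fold with $g(x_\circ)=0$, and it attracts a set of positive measure for every $\alpha$. A similar attracting saddle was observed on the ball in [8].

## 6. CONCLUSION AND FUTURE WORK

Under the rank condition (3), almost every run of PGD tends to the explicit set $\Omega$ or to a single trap. The quantity $\alpha(\lambda_1+\gamma)$, which governs local stability in [1], also decides whether $\Omega$ consists of minimizers or cycles and whether the trap can be escaped. Our rates are asymptotic, and the constant in Theorem 2(i) depends on the run. Bounding the time needed to leave an unstable trap from a random start remains open, as does a similar classification for methods with momentum.

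## 7. APPENDIX

### 7.1. Null sets

Let $R$ be the range of $[B,\ c]$. By (3), $S'=S\cap R$ is a sphere of dimension at least one. It contains $x_t$ for all $t\ge1$. For periodic $x$, the eigenvectors of $P_xNP_x$ with nonzero eigenvalue lie in $R\cap x^\perp$, the tangent space of $S'$.

**Lemma 6.** *(a) If $Z$ is a null subset of $S'$, almost every start generates a run with $x_t\notin Z$ for all $t\ge1$.*

*(b) Almost every run has a semistable limit.*

*(c) Let $x$ be periodic and $\Lambda=\lambda_{\max}(P_xNP_x)/\omega>0$. Almost every run tending to $\{x,f(x)\}$ satisfies $\limsup_t\|x_t-\bar x_t\|^{1/t}\ge\sqrt\Lambda$.*

*Proof.* (a) Let $\Psi(z)=Bz+\|z\|c$. While the iteration is defined, $\Psi^t(x_0)$ is a positive multiple of $x_t$. It breaks down exactly when some $\Psi^t(x_0)$ is zero.

At a unit vector $z$, the derivative of $\Psi$ is $B+cz^T$. This maps $R$ onto $R$ for some $z\in S'$: take $z\perp B^+c$ if $c\in\operatorname{range}B$, and $z\in\ker B$ otherwise. The map $\Psi$ is analytic on the connected sets $\mathbb R^n\setminus\{0\}$ and $R\setminus\{0\}$. On each of them it is therefore a submersion into $R$ almost everywhere, so preimages of null sets are null. Apply this repeatedly to the cone over $Z$, including the origin.

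(b), (c) We use the standard invariant-cone argument. Fix a periodic point $x$ and $0<\theta<\Lambda$, and work in the chart $z\mapsto P_xz$ of $S'$. Let $\Pi$ project onto the top eigenspace of the derivative of $f^2$. Let $\Lambda'$ be the next eigenvalue, or $0$ if there is none. Choose $\eta>0$ with $\Lambda-2\eta>\max(\theta,\Lambda'+2\eta)$. On a small open ball $\mathcal O$ about $x$, the map $f^2$ differs from its linearization by an $\eta$-Lipschitz map.

Suppose the difference $\delta$ of two points of $\mathcal O$ satisfies $\|(I-\Pi)\delta\|\le\|\Pi\delta\|$. Then the difference $\delta'$ of their images satisfies the same inequality, and $\|\Pi\delta'\|\ge(\Lambda-2\eta)\|\Pi\delta\|$. Hence the Borel set

$$\{z:\ f^{2j}(z)\in\mathcal O\text{ for all }j\ge0,\ \ \|f^{2j}(z)-x\|=O(\theta^j)\}$$

meets each translate of the top eigenspace at most once. It is null by Fubini's theorem.

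For (b), take $\theta=1$, cover the periodic points that are not semistable by countably many such balls, and apply (a). For (c), apply (a) along a sequence $\theta\uparrow\Lambda$. □

### 7.2. Runs near a fixed point

Let $x$ be a semistable fixed point, so that $\omega=\mu^2$. Put $e_t=x_t-x$ and $D_t=V(x)-V_t$. If the run converges to $x$, then $D_t\ge0$. The definition of $V$, (7) and (6) give, respectively,

$$s_t=\mu-c^Te_t-D_t,\qquad D_t(D_t+2s_t)=e_t^TMe_t,\qquad s_ts_{t+1}x_{t+2}=\omega x_t-Me_t-D_tc.\tag{12}$$

Let $K_\pm\subset x^\perp$ be the eigenspaces of $J$ for $\pm1$. Then $K_-=\{k\perp x:PHk=2\mu k\}$, and $K_-\subset\ker M$ by (8). Decompose orthogonally

$$e_t=u_t+\zeta_t-\tfrac12\|e_t\|^2x,\qquad u_t\in K_+\oplus K_-.$$

By Taylor's theorem there are $\kappa<1$ and $C$ such that, near $x$,

$$\big|\|u_{t+1}\|-\|u_t\|\big|\le C\|e_t\|^2,\qquad\|\zeta_{t+1}\|\le\kappa\|\zeta_t\|+C\|e_t\|^2.\tag{13}$$

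**Lemma 7.** *Suppose $K_+\oplus K_-\ne0$. For almost every run converging to $x$, we have $u_t\ne0$ for large $t$, $\|u_{t+1}\|/\|u_t\|\to1$, and $e_t-u_t=O(\|u_t\|^2)$.*

*Proof.* If $\|u_t\|\le\|\zeta_t\|$ for all large $t$, then (13) gives geometric convergence. Such runs form a null set by Lemma 6(c), since $\Lambda=1$. Otherwise $\|\zeta_t\|<\|u_t\|$ at arbitrarily late times, and by (13) this inequality eventually persists. Then $\|u_{t+1}\|/\|u_t\|\to1$. The ratio $r_t=\|\zeta_t\|/\|u_t\|^2$ satisfies $r_{t+1}\le(\kappa+o(1))r_t+O(1)$, so it is bounded. □

**Lemma 8.** *Suppose $x$ is not a global minimizer. For every run converging to $x$, we have $x_0\perp\ker H$, and the component of $e_t$ in $K_-$ is $O(\|e_t\|^2)$.*

*Proof.* The matrix $H$ is positive semidefinite on $x^\perp$ but not on $\mathbb R^n$. By Lemma 1, $\ker H\perp x$. So $w=H^+x$ satisfies $Hw=x$ and $c^Tw=1$, and Lemma 1 also gives $w^Tx\le0$. The space $K_+=\{u\perp x:Hu\in\operatorname{span}(x)\}$ equals $\ker H\oplus\operatorname{span}(w)$ if $w\perp x$, and $\ker H$ otherwise. Define

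$$a_t=\prod_{j<t}\frac{s_j}{\mu},\qquad G_t=\tfrac12a_t\|e_t\|^2,\qquad U_t=a_tPx_t,\qquad W_t=a_tw^Tx_t.$$

Then $a_te_t=U_t-G_tx$, and

$$\begin{aligned}G_{t+1}&=G_t-a_tD_t/\mu,&U_{t+1}&=JU_t+G_tPc/\mu,\\W_{t+1}&=W_t+G_t/\mu,&\mu(a_{t+1}-a_t)&\le-c^TU_t+G_t\,c^Tx.\end{aligned}\tag{14}$$

The formula for $G$ follows by subtracting (4) at $(x_t,x)$ from (4) at $(x,x_t)$. Those for $U$ and $W$ follow from (2), using $PBx=-Pc$ and $Bw=\mu w-x$. The inequality follows from the first identity in (12). In particular, $G_t$ is nonincreasing. The component of $U_t$ in $\ker H$ is constant, since $Pc\perp\ker H$.

Suppose $\sum G_t=\infty$. Then $W_t\to+\infty$, which forces $w^Tx\ge0$, and so $w\perp x$. All eigencomponents of $U_t$ other than the one along $w$ are bounded. For eigenvalues of modulus below $1$, this holds because $G_t$ is bounded. On $K_-$, it holds because the alternating partial sums of $G_t$ are bounded. Hence $c^TU_t=W_t/\|w\|^2+O(1)\to+\infty$. By (14), $a_t$ is eventually decreasing, so $W_t$ is bounded, a contradiction.

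Thus $\sum G_t<\infty$, and monotonicity gives $tG_t\to0$. Since $\|J\|\le1$, (14) shows that $U_t$ is bounded and $a_t=O(t)$. Therefore $\|U_t\|^2\le2a_tG_t\to0$. The constant component in $\ker H$ must vanish, so $x_0\perp\ker H$. For $k\in K_-$, solving (14) backward from infinity gives

$$k^TU_t=\frac{k^Tc}{\mu}\,(G_t-G_{t+1}+G_{t+2}-\cdots).$$

The series lies in $[0,G_t]$. Dividing by $a_t$ finishes the proof. □

### 7.3. Proof of Theorem 1

**Part (iii).** A fixed point $x\in\Omega$ is a global minimizer, because for all $z\in S$,

$$1-2\alpha q(z)=\Phi(z,z)\le V(z)\le V(x)=1-2\alpha q(x).$$

It is also semistable, so it can exist only if $g_\star\le2$.

Conversely, let $g_\star\le2$ and $x\in X_\star$. Then $H\succeq0$ and

$$\|H^{1/2}PH^{1/2}\|=\|PHP\|=\alpha(\lambda_1-\gamma)=2\mu-(2-g_\star).$$

If $\mu\le0$, this forces $\mu=0$ and $HP=0$. Then $B=-H$ and $c=Hx$ violate (3). So $x$ is a fixed point, and by (8),

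$$M=H^{1/2}\big(2\mu I-H^{1/2}PH^{1/2}\big)H^{1/2}\succeq0.$$

Lemma 5 gives $x\in\Omega$. If $g_\star<2$, the middle factor is positive definite, so $\ker M=\ker H$ and $\Omega=X_\star$.

If $g_\star=2$, then $K_-\ne0$ and $\ker M=\ker H\oplus K_-$. Indeed, if $Mz=0$, then $k=PHz/(2\mu)$ satisfies $H(z-k)=0$, and hence $k\in K_-$. When $X_\star=\{x\}$, we have $\ker H\perp x$, so $\ker M\perp x$ and $\Omega=\{x\}$. Otherwise $\Omega$ is a sphere of larger dimension than $X_\star$.

**Part (iv).** Here $\Omega$ contains no fixed point. For $x\in\Omega$ we have $0\ne x-y\in\ker M$ and $M\succeq0$. So $\omega=\lambda_{\max}(N)$ and $E=\ker M$, and Lemmas 4 and 5 give (9). The first case of (10) holds because $(B+vI)c=Mx\perp E$.

If $c\perp E$, then $c^Tx=c^Ty$, so $s(x)=s(y)=\sqrt\omega$. The midpoint $m=(x+y)/2$ then satisfies $(\sqrt\omega I-B)m=c$ and $v=\sqrt\omega+c^Tm$. This is the second case.

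**Part (i).** By Lemmas 3 and 6, almost every start generates a run with a semistable limit. If the limit is a two-cycle or a global minimizer, it lies in $\Omega$ by Lemma 5 and part (iii). Otherwise it is a non-global fixed point with $\gamma\le\lambda_{n-1}$. If $A-\gamma I$ is singular, Lemma 8 makes $x_0$ orthogonal to one of the finitely many eigenspaces of $A$, and such starts form a null set. In the remaining case the limit is the trap.

**Part (ii).** Let $x$ be the trap. If $g(x)<2$, then $\alpha\gamma<1$, so $x$ is a fixed point. If $x$ is not fixed, it attracts no run. We may therefore assume that it is fixed.

*The hemisphere.* We use the sign argument of [4, 5]. Let $u$ be an eigenvector for $\lambda_{\min}(A)$. Since $u^THu<0$, we have $u\notin x^\perp$, and we choose its sign so that $u^Tx<0$. Then $u^Tc=u^THx>0$, and $Bu=\beta u$ with $\beta>\mu>0$. So the hemisphere $\{u^Tz\ge0\}$ is invariant, and no run starting there tends to $x$.

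*Reduction to folds.* If $g(x)>2$, the attracted set is null by Lemma 6(b). Suppose $x$ is not a fold, so that $K_+=0$. If $g(x)<2$, then $\|J\|<1$ and $x$ attracts a neighborhood. If $g(x)=2$, Lemma 8 gives $u_t=O(\|e_t\|^2)$ for every run converging to $x$. This is incompatible with the conclusion of Lemma 7, so these runs form a null set.

Now let $x$ be a fold. Then $w=H^{-1}x$ is orthogonal to $x$, $K_+=\operatorname{span}(w)$, and $Mw=2\mu x$ by (8). Put $\epsilon_t=-w^Tx_t/\|w\|^2$. From (2),

$$s_t\epsilon_{t+1}=\mu\epsilon_t-\frac{\|e_t\|^2}{2\|w\|^2}.$$

Together with (12) and $c^Tw=1$, this shows that whenever $e_t=-\epsilon_tw+O(\epsilon_t^2)$,

$$s_t=\mu+\epsilon_t+O(\epsilon_t^2),\qquad\epsilon_{t+1}=\epsilon_t-\frac{3}{2\mu}\epsilon_t^2+O(|\epsilon_t|^3).\tag{15}$$

*A fold with $g(x)<2$.* Here $K_-=0$. Choose $L>2C\|w\|^2/(1-\kappa)$, and consider the nonempty open set of points near $x$ with $0<\epsilon<\epsilon^*$ and $\|\zeta\|<L\epsilon^2$. For small $\epsilon^*$, we have $\|e\|^2\le2\|w\|^2\epsilon^2$ on this set. By (13) and (15), the set is invariant and $\epsilon_t\downarrow0$ on it. So $x$ attracts an open set.

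*A fold with $g(x)=2$.* By Lemmas 7 and 8, almost every run converging to $x$ has $\epsilon_t\ne0$ and $e_t=-\epsilon_tw+O(\epsilon_t^2)$ for large $t$. Since $\epsilon_t\to0$, (15) forces $\epsilon_t>0$ eventually and $t\epsilon_t\to2\mu/3$. Hence, for some integer $L$ and all large $T$,

$$0<\epsilon_t\le\frac Lt,\qquad\|e_t+\epsilon_tw\|\le\frac L{t^2},\qquad1\le\frac{s_t}\mu\le1+\frac3{4t}\qquad(t\ge T).\tag{16}$$

Let $Z_{L,T}$ be the Borel set of points $x_T\in S'$ whose forward iterates satisfy (16). By Lemma 6(a), it suffices to show that $Z_{L,T}$ is null when $T$ is large in terms of $L$.

Take two sequences $x_t,x_t'$ satisfying (16), and put $\delta_t=x_t-x_t'$. The constants below may depend on $L$ but not on $T$. First,

$$\eta_t:=x^T\delta_t=-\tfrac12(e_t+e_t')^T\delta_t=\tfrac12(\epsilon_t+\epsilon_t')\,w^T\delta_t+O(t^{-2})\|\delta_t\|.\tag{17}$$

In particular, $\eta_t=O(t^{-1})\|\delta_t\|$. The second identity in (12) gives $D_t,D_t'=O(t^{-2})$ and

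$$(D_t-D_t')(D_t+D_t'+2s_t)+2D_t'(s_t-s_t')=\delta_t^TM(e_t+e_t').$$

By $Mw=2\mu x$, (16) and (17), the right side is $O(t^{-2})\|\delta_t\|$. Therefore

$$D_t-D_t'=O(t^{-2})\|\delta_t\|,\qquad s_t-s_t'=-c^T\delta_t+O(t^{-2})\|\delta_t\|.\tag{18}$$

Next, decompose $\delta_t=\xi w+k+\zeta+\eta_tx$ orthogonally, with $k\in K_-$. Then

$$\delta_t^TM\delta_t=\zeta^TM\zeta+2\eta_t\zeta^TMx+\eta_t^2x^TMx+4\mu\xi\eta_t.$$

The form $\zeta^TM\zeta=\mu^2\zeta^T(I-J^2)\zeta$ is positive definite in $\zeta$, so the first three terms sum to at least $-O(\eta_t^2)$. Since $\epsilon_t,\epsilon_t'>0$, (17) gives $\xi\eta_t\ge-O(t^{-2})\|\delta_t\|^2$. With (18), we obtain

$$s_ts_t'\|\delta_{t+1}\|^2=\|B\delta_t\|^2-(s_t-s_t')^2=\big(\mu^2+O(t^{-2})\big)\|\delta_t\|^2-\delta_t^TM\delta_t\le\big(\mu^2+O(t^{-2})\big)\|\delta_t\|^2.$$

As $s_ts_t'\ge\mu^2$, it follows that $\|\delta_t\|=O(\|\delta_T\|)$ for all $t\ge T$.

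Finally, fix a unit vector $k\in K_-$. By (12),

$$k^Tx_{t+2}=\frac{\mu^2k^Tx_t-D_t\,k^Tc}{s_ts_{t+1}}.$$

The numerator is $O(t^{-2})$, and $1/(s_ts_{t+1})$ is a Lipschitz function of $x_t$ near $x$. Subtracting the same formula for $x_t'$, and using (16) and (18), gives

$$|k^T\delta_t|\le\Big(1+\frac3{4t}\Big)^2|k^T\delta_{t+2}|+O(t^{-2})\|\delta_T\|.$$

Iterate this from $t=T$. The accumulated factor up to time $t$ is $O((t/T)^{3/4})$, while $k^T\delta_t=O(t^{-2})$. Hence

$$|k^T\delta_T|\le O(1)\sum_{t\ge T}(t/T)^{3/4}\,t^{-2}\,\|\delta_T\|=O(1/T)\|\delta_T\|.$$

For large $T$, this and (17) prevent $P\delta_T$ from being a nonzero multiple of $k$. So, in the chart $z\mapsto Pz$ of $S'$, each line parallel to $k$ meets $Z_{L,T}$ at most once. By Fubini's theorem, $Z_{L,T}$ is null. □

### 7.4. Proof of Theorem 2

**Part (i).** In the noncritical case, $\Omega$ is a compact manifold with tangent space $\ker M\cap x^\perp$ at $x$. Since $M\succeq0$, this is the eigenspace of $P_xNP_x/\omega$ for the eigenvalue $1$.

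Let $z\in S$ lie at a small distance $d$ from $\Omega$, with nearest point $x$. Then $z-x$ is orthogonal to that eigenspace, and $f^2(x)=x$. Taylor's theorem gives, uniformly in $z$,

$$\|f^2(z)-x\|\le\rho^2d+Cd^2,\qquad\|f^2(z)-z\|\le2d.\tag{19}$$

Thus $d_t=\operatorname{dist}(x_t,\Omega)$ eventually satisfies $d_{t+2}\le(\rho^2+Cd_t)d_t$, and so it is summable. If $\rho>0$, the product $\prod_t(1+Cd_t/\rho^2)$ converges, which gives $d_t=O(\rho^t)$. If $\rho=0$, then $d_{t+2}\le Cd_t^2$. In both cases, $\|x_t-\bar x_t\|\le2\sum_{j\ge0}d_{t+2j}$ gives the upper bound.

If $\Omega$ is finite, the eigenvalue $1$ is absent. Then $\Lambda=\rho^2$, and Lemma 6(c) gives the lower bound when $\rho>0$.

**Part (ii).** Write $x=x_\star$. Here $\ker M=K_+\oplus K_-\ne0$. By Lemma 7, almost every run converging to $x$ has $z_t:=e_t-u_t=O(\|u_t\|^2)$. By (12), $D_t=O(\|u_t\|^4)$. With $\sigma_t=s_ts_{t+1}-\omega$, (12) also gives

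$$(\omega+\sigma_t)x_{t+2}=\omega x_t-Mz_t+O(\|u_t\|^4).\tag{20}$$

Taking norms shows that $\sigma_t=O(\|u_t\|^2)$. Projecting (20) onto $\ker M$ then yields

$$\|u_{t+2}\|^{-2}-\|u_t\|^{-2}=\frac{2\sigma_t}{\omega\|u_t\|^2}+o(1).$$

Put $h=M^+x$ and $\tau=x^Th$. Since $x\perp\ker M$, we have $Mh=x$ and $\tau>0$. Multiply (20) by $h^T$ and use $x^Tz_t=-\frac12\|e_t\|^2$ to obtain

$$\tau\sigma_t=\tfrac12\|u_t\|^2+\omega\,h^T(z_t-z_{t+2})+O(\|u_t\|^4).$$

The sequence $Y_t=h^Tz_t/\|u_t\|^2$ is bounded, and $\|u_{t+2}\|/\|u_t\|\to1$. Hence

$$\|u_{t+2}\|^{-2}-\|u_t\|^{-2}=\frac1{\omega\tau}+\frac2\tau(Y_t-Y_{t+2})+o(1).$$

Summing over each parity class gives $\|u_t\|^{-2}\sim t/(2\omega\tau)$. Since $\|e_t\|\sim\|u_t\|$ and $\omega=\mu^2$, this is (11). □

### 7.5. Proof of Corollary 1

Theorem 1 gives sufficiency and the necessity of (b). If $g_\star>2$, it shows that at least half of the sphere, in measure, is attracted to two-cycles. If $g_\star=2$ and the minimizer is not unique, choose $x\in\Omega\setminus X_\star$. By (19), every start sufficiently close to $x$ has even iterates converging to a nearby point of $\Omega$. That point lies outside the closed set $X_\star$. So (a) is necessary. □
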